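\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rk}{{\rm r}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\AG}{\mathcal{A}_G}
\newcommand{\eps}{\varepsilon}

\title{On the Sharp Rate of Convergence in a Problem of Weighted Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a weighted low rank approximation approaches the constrained approximations of Golub, Hoffman, and Stewart when the weights on one block of columns are at least $\lambda$ and the others are within $\eps$ of $1$. Dutta and Li obtained the rate $O(1/\lambda)$ for $\eps=0$, assuming a singular value gap and independence of the heavily weighted columns, and left the case $\eps\to0$ open. We prove the sharp rate $O(\lambda^{-2}+\eps)$ without the gap, as a non-asymptotic, dimension-free bound. For dependent columns the sharp rate lies between $\lambda^{-2}$ and $\lambda^{-1}$ and depends on the spread of the large weights. If the other weights tend to a general positive matrix, the rate $\lambda^{-2}$ holds for all data exactly when that matrix has rank one; otherwise it can drop to $\lambda^{-2/3}$. Under the gap assumption we also give an iteration that converges linearly to the global minimizer.
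\end{abstract}

\section{Introduction}
Let $A$ be a real $m\times n$ matrix. Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\rk(\cdot)$ is the rank. The matrices of rank at most $r$ nearest to $A$ are obtained by truncating a singular value decomposition (SVD) of $A$ after $r$ terms. We write $H_r(A)$ for any such truncation.

Split $A=(A_1\;\;A_2)$, where $A_1$ has $k$ columns, and split all other $m\times n$ matrices in the same way. Golub, Hoffman, and Stewart solved the problem in which the first block may not be changed:
\begin{equation}\label{ghs}
\min\{\|A_2-Y_2\|^2:\ Y_1=A_1,\ \rk(Y)\le r\}.
\end{equation}
Let $P_B$ be the orthogonal projector onto the column space of $B$, and write $P^\perp=I-P$ for a projector $P$.

\begin{theorem}[\cite{GHS}]\label{thmGHS}
Let $\rho=\rk(A_1)\le r$. The solutions to \eqref{ghs} are the matrices
\[
\big(A_1\;\;\;P_{A_1}A_2+H_{r-\rho}(P_{A_1}^\perp A_2)\big).
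\]
\end{theorem}

We denote the set of these solutions by $\AG$. When $A_1$ is reliable but not exact, the constraint can be replaced by large weights. This gives the problem
\begin{equation}\label{wlr}
\min_{\rk(X)\le r}F(X),\qquad F(X)=\|W_1\odot(A_1-X_1)\|^2+\|W_2\odot(A_2-X_2)\|^2,
\end{equation}
where $W=(W_1\;\;W_2)$ has positive entries and $\odot$ is the entrywise product. For general weights \eqref{wlr} is NP-hard \cite{GG}. Let $\lambda$ be the smallest entry of $W_1$, and let $\one$ denote a matrix of ones. The main theorem of Dutta and Li is the following.

\begin{theorem}[{\cite[Theorem 2.1]{DL}}]\label{thmDL}
Assume that $\rk(A_1)=k$, that $W_2=\one$, and that the $(r-k)$th singular value of $P_{A_1}^\perp A_2$ exceeds the next one. Then the solutions to \eqref{wlr} are within $O(1/\lambda)$ of the unique solution to \eqref{ghs} as $\lambda\to\infty$.
\end{theorem}

The same estimate appears in the later work \cite{DLR}, and we know of no better one stated for entrywise weights. Dutta and Li left open the extension of their rate, and of their algorithm, to the case $W_2\to\one$.

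We show that the true rate in Theorem~\ref{thmDL} is $\lambda^{-2}$, and we find what happens when its three assumptions are removed. The gap is not needed. Letting $W_2\to\one$ adds a term linear in $W_2-\one$. Dependent columns in $A_1$ can slow the convergence to $1/\lambda$, but no further, and only if the weights within a column are of different orders. This last case is natural in background modeling \cite{DL,DLR}, where the heavily weighted columns are ideally copies of one frame. We also characterize the matrices that can take the place of $\one$.

Several earlier results are close to ours. For $W=(\lambda\one\;\;\one)$, problem \eqref{wlr} is solved by an SVD of $(\lambda A_1\;\;A_2)$. Its asymptotics were found by Stewart \cite{Stewart}, and we claim nothing new for that case. Usevich and Markovsky \cite{UM} treat fixed entries as infinite weights. In nonlinear programming, the error of a quadratic penalty method at a nondegenerate solution is of the order of the reciprocal of the penalty parameter \cite{FM}, and Lipschitz stability of non-isolated solutions is known under regularity conditions \cite{Shapiro,BS}. For a fixed $A_1$ of full rank, these results make $\lambda^{-2}$ the expected order. However, they are local, with constants that depend on the problem in an unspecified way. Moreover, when $\rk(A_1)<k$ the constraint $X_1=A_1$ is degenerate on the manifold of matrices of rank $r$, and we will see that the expected order can then be wrong.

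Section 2 contains the statements on the limiting behavior, and Section 3 contains their proofs. In Section 4 we give an algorithm for $W_2$ near $\one$ and prove that it finds the global minimizer.

\section{Limiting behavior of solutions as $\lambda\to\infty$}
We assume $1\le\rho\le r<\rk(A)$; if $\rk(A)\le r$, then $A$ is the only solution to both problems. Let $p=r-\rho$ and $\mathcal A=P_{A_1}^\perp A_2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal A$, continued by zeros. The data enter through
\[
\alpha=\|A_2\|,\qquad \nu^2=\sum_{j>p}\sigma_j^2,\qquad
g=\min\{\sigma_i^2-\sigma_j^2:\ 1\le i\le p<j,\ \sigma_i>\sigma_j\},
\]
and $\gamma=\alpha^2/g\ge1$, where $g=\alpha^2$ if $p=0$. Thus $\nu^2$ is the optimal value of \eqref{ghs}, and $g>0$ \emph{even when} $\sigma_p=\sigma_{p+1}$. The weights enter through
\[
\eps=\max_{i,j}|(W_2)_{ij}^2-1|,\qquad
\kappa=\max_{j\le k}\frac{\max_i (W_1)_{ij}}{\min_i (W_1)_{ij}},\qquad
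t=\frac{\alpha\|A_1^+\|_2}{\lambda},
\]
where $A_1^+$ is the pseudoinverse. We write $W^2=W\odot W$, and $\oslash$ denotes entrywise division.

\begin{theorem}\label{main}
There is an absolute constant $K$ with the following property. If $\eps\le1/2$ and $X$ is any solution to \eqref{wlr}, then $\|X_1-A_1\|\le K\nu t/\lambda$, and there is $Y\in\AG$ such that
\[
\|X_2-Y_2\|\le K\gamma\nu\cdot
\begin{cases}
\eps+t^2&\text{if }\rk(A_1)=k,\\
\eps+\min\{\kappa t^2,\,t\}&\text{if }\rk(A_1)<k.
\end{cases}
\]
\end{theorem}

\begin{remark}
(i) For a fixed $A$ with $\rk(A_1)=k$, the theorem gives
\[
\dist(X,\AG)=O(h),\qquad h:=\lambda^{-2}+\eps,
\]
however unevenly the entries of $W_1$ grow. This sharpens Theorem~\ref{thmDL}, removes its gap assumption, and answers the question in \cite{DL} on the rate as $W_2\to\one$.
(ii) For any fixed $A$, the distance is $O(h)$ if $\kappa$ stays bounded, and it is always $O(\lambda^{-1}+\eps)$.
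(iii) The theorem does not require $\lambda$ to be large.
\end{remark}

The next result gives the leading term of each entry of $X_1-A_1$, and tells which points of $\AG$ are approached. Let $C=A_1^+A_2$. For $Y\in\AG$ put
\[
R_Y=A_2-Y_2,\qquad J_W(Y)=\|W_2\odot R_Y\|^2-\|(R_YC^T)\oslash W_1\|^2 .
\]

\begin{theorem}\label{leading}
Fix $A$ with $\rk(A_1)=k$. Let $X$ solve \eqref{wlr}, and let $Y$ be a point of $\AG$ nearest to $X$. As $h\to0$,
\[
W_1^2\odot(X_1-A_1)=R_YC^T+O(h),
\]
and both $F(X)$ and $J_W(Y)$ equal $\min_{\AG}J_W+O(h^2)$.
\end{theorem}

For example, if $W=(\lambda\Omega\;\;\one)$ with $\Omega$ fixed, then every accumulation point of $X$ maximizes $\|(R_YC^T)\oslash\Omega\|$ over $\AG$.

We do not claim that the factor $\gamma$ in Theorem~\ref{main} is optimal. Each of the terms $\eps$, $t^2$, $\kappa t^2$, and $t$, however, is attained.

\begin{theorem}\label{sharp}
There are a constant $c>0$ and examples as follows. In each of them $\AG$ is a single point $Y$, and the inequality holds for every solution $X$ to \eqref{wlr}.
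\begin{enumerate}
\item[(i)] A fixed $A$ with $\rk(A_1)=k$ and, for all large $\lambda$ and small $\eps$, weights with $\|X-Y\|\ge c(\lambda^{-2}+\eps)$.
\item[(ii)] For all large $\kappa$ and all $\lambda\ge\kappa$, a $4\times4$ matrix $A$ and weights with $W_2=\one$ and $\|X-Y\|\ge c\kappa/\lambda^2$. Here $\alpha,\nu,\gamma$, and $\|A_1^+\|_2$ lie between positive absolute constants.
\item[(iii)] A fixed $5\times5$ matrix $A$ and, for all large $\lambda$, weights with $W_2=\one$ and $\|X-Y\|\ge c/\lambda$.
\end{enumerate}
\end{theorem}

Now let $W_2$ tend to an arbitrary matrix $V$ with positive entries. Let $\mathcal S_V$ be the solution set of \eqref{ghs} with the objective replaced by $\|V\odot(A_2-Y_2)\|^2$. The estimate to hope for is
\begin{equation}\label{rateV}
\dist(X,\mathcal S_V)=O(\lambda^{-2}+\|W_2-V\|)\quad\text{as }\lambda\to\infty,\ W_2\to V.
\end{equation}

\begin{theorem}\label{dich}
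Let $1\le k<r<\min\{m,n\}$, and consider matrices $A$ with $\rk(A_1)=k$.
\begin{enumerate}
\item[(i)] If $\rk(V)=1$, then \eqref{rateV} holds for every $A$.
\item[(ii)] If $\rk(V)\ge2$, there is an $A$ such that $\mathcal S_V$ is a single point $Y$ and, for $W=(\lambda\one\;\;V)$, the error $\|X-Y\|$ is of exact order $\lambda^{-2/3}$.
\item[(iii)] For every $V$ and $A_1$, estimate \eqref{rateV} holds for almost every $A_2$.
\end{enumerate}
\end{theorem}

So even the rate $O(1/\lambda)$ fails for suitable data whenever $\rk(V)\ge2$, no matter how close $V$ is to $\one$.

Finally, Dutta and Li studied the accumulation points of the minimizers of $F(X)+\tau\,\rk(X)$, where $\tau>0$ \cite[Theorems 2.3 and 2.4]{DL}. Theorem~\ref{main} supplies a rate. Write $\AG^r$ to show the dependence of $\AG$ on $r$, and let $\sigma_0=\infty$.

\begin{corollary}\label{pen}
Fix $\tau>0$ and $A$ with $\rk(A_1)=k$. As $h\to0$, every minimizer of $F(X)+\tau\,\rk(X)$ is within $O(h)$ of $\AG^{k+p}$ for some $p$ with $\sigma_{p+1}^2\le\tau\le\sigma_p^2$.
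\end{corollary}

\section{Proofs of the results in Section 2}
All projectors below are orthogonal, and $e_i$ is the $i$th coordinate vector. Let $M=\mathcal A\mathcal A^T$. Call a projector $\Pi_*$ of rank $p$ \emph{dominant} if $\tr(M\Pi_*)=\sum_{i\le p}\sigma_i^2$. By Theorem~\ref{thmGHS}, each dominant projector gives a point
\begin{equation}\label{Ydef}
Y=\big(A_1\;\;(P_{A_1}+\Pi_*)A_2\big)\in\AG .
\end{equation}
Our first lemma bounds the distance to the set of dominant projectors. A local error bound of this type, also allowing multiple eigenvalues, is due to Liu, Wu, and So \cite[Theorem 2]{LWS}. We need a global one with explicit constants. The commutator step follows the idea of Davis and Kahan \cite{DK}.

\begin{lemma}\label{proj}
For a projector $\Pi$ of rank $p$, let $d=\sum_{i\le p}\sigma_i^2-\tr(M\Pi)$ and $\eta=\|\Pi^\perp M\Pi\|$. There is a dominant projector $\Pi_*$ with
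\[
\|\Pi-\Pi_*\|\le\min\big\{2\sqrt{d/g},\ (2\eta+3d)/g\big\}.
\]
\end{lemma}

\begin{proof}
We may assume $p\ge1$. Let $u_1,\dots,u_m$ be orthonormal with $Mu_i=\sigma_i^2u_i$. Let $Q_+$ and $Q_-$ project onto the spans of the $u_i$ with $\sigma_i>\sigma_{p+1}$ and with $\sigma_i<\sigma_p$, respectively. Put
\[
Q_0=I-Q_+-Q_-,\qquad a=\tr(Q_+\Pi^\perp),\qquad b=\tr(Q_-\Pi).
\]
Let $\mu=(\sigma_p^2+\sigma_{p+1}^2)/2$ and $\pi_i=u_i^T\Pi u_i\in[0,1]$. Since $\sum_i\pi_i=p$,
\begin{equation}\label{ab1}
d=\sum_{i\le p}(\sigma_i^2-\mu)(1-\pi_i)+\sum_{j>p}(\mu-\sigma_j^2)\pi_j\ge\frac g2(a+b).
\end{equation}
For either sign, the eigenvalues belonging to $Q_\pm$ are at distance at least $g$ from all the others. Hence
\[
2\eta^2=\|M\Pi-\Pi M\|^2=\sum_{i,j}(\sigma_i^2-\sigma_j^2)^2(u_i^T\Pi u_j)^2\ge2g^2\|Q_\pm^\perp\Pi Q_\pm\|^2 .
\]
The norm of a positive semidefinite matrix is at most its trace, so
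\[
\|Q_-^\perp\Pi Q_-\|^2=b-\|Q_-\Pi Q_-\|^2\ge b-b^2.
\]
In the same way $\|Q_+^\perp\Pi Q_+\|^2=\|Q_+^\perp\Pi^\perp Q_+\|^2\ge a-a^2$. With \eqref{ab1}, this gives
\begin{equation}\label{ab2}
a+b\le2\eta^2/g^2+(a+b)^2\le(2\eta^2+4d^2)/g^2 .
\end{equation}

Let $q=p-\rk(Q_+)$, and note that $q\le\rk(Q_0)$. By counting dimensions, there is a matrix $Z$ with $q$ orthonormal columns such that $\Pi Z=Z$ and $Q_+Z=0$. Choose a projector $\Pi_0$ of rank $q$ whose range contains that of $Q_0Z$ and lies in that of $Q_0$. Then $\Pi_*=Q_++\Pi_0$ is dominant, and
\[
\tr(\Pi_0\Pi)\ge\|\Pi_0Z\|^2=\|Q_0Z\|^2=q-\|Q_-Z\|^2\ge q-b .
\]
Since $\tr(Q_+\Pi)=p-q-a$, we get $\|\Pi-\Pi_*\|^2=2p-2\tr(\Pi_*\Pi)\le2(a+b)$. Now apply \eqref{ab1} and \eqref{ab2}.
\end{proof}

For a solution $X$ to \eqref{wlr}, write $E=A-X$ and $G=W^2\odot E$. The following optimality conditions are standard.

\begin{lemma}\label{stat}
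We have $\rk(X)=r$, $GX^T=0$, and $X^TG=0$. If $\rk(X_1)=k$, then
\begin{equation}\label{G1}
G_1=-G_2(X_1^+X_2)^T .
\end{equation}
\end{lemma}

\begin{proof}
Since $\rk(A)>r$, some entry of $X$ differs from that of $A$. If $\rk(X)<r$, correcting this entry would give a better feasible matrix. The two equations follow by differentiating $F$ at $s=0$ along $(I+sT)X$ and $X(I+sT)$ for arbitrary square matrices $T$. Multiplying $G_1X_1^T=-G_2X_2^T$ on the right by $(X_1^+)^T$ gives \eqref{G1}.
\end{proof}

Next we compare the column space of $X$ with a nearby space that contains the columns of $A_1$. The vectors in the column space of $X$ that are orthogonal to the columns of $A_1$ form a space of dimension at least $p$. Let $\Pi$ project onto a $p$-dimensional subspace of it, and put
\[
P=P_X,\qquad P_0=P_{A_1}+\Pi,\qquad\delta=\|E_1\|\,\|A_1^+\|_2,\qquad f_i=\|W_i\odot E_i\| .
\]
Both $P$ and $P_0$ are projectors of rank $r$, and $P^\perp P_0=P^\perp A_1A_1^+=P^\perp E_1A_1^+$. Also $\|E_1\|\le f_1/\lambda$. Therefore
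\begin{equation}\label{tilt}
\|P_0^\perp P\|=\|P^\perp P_0\|\le\delta,\qquad\|P-P_0\|\le\sqrt2\,\delta,\qquad\delta\alpha\le f_1t .
\end{equation}

\begin{lemma}\label{first}
If the entries of $W_2$ lie in $[w_-,w_+]$, where $w_->0$, then
\[
\|E_2\|\le\frac{w_+}{w_-}\nu,\qquad\|X_2\|\le\frac{w_+}{w_-}\alpha,\qquad f_1\le\frac{2w_+^3}{w_-}\,\nu t .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the minimum of $\|W_2\odot(A_2-Z)\|$ subject to $\rk(A_1\;\;Z)\le r$. Then $f_1^2+f_2^2\le\phi^2\le w_+^2\nu^2$, which gives the first bound. Lemma~\ref{stat} gives $\langle G_2,X_2\rangle=0$. Thus $\|W_2\odot A_2\|^2=\|W_2\odot X_2\|^2+f_2^2$, and the second bound follows.

The matrix $(A_1\;\;P_0X_2)$ has rank at most $r$, and $\|X_2-P_0X_2\|\le\delta\|X_2\|$ by \eqref{tilt}. Hence $\phi\le f_2+w_+\delta\|X_2\|$, and
\[
f_1^2\le2\phi(\phi-f_2)\le\frac{2w_+^3}{w_-}\,\nu\delta\alpha\le\frac{2w_+^3}{w_-}\,\nu tf_1.\qedhere
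\]
\end{proof}

The last lemma is an expansion of the objective near $\AG$. It does not require $\rk(A_1)=k$.

\begin{lemma}\label{expand}
Fix $A$ and let $\eps\le1/2$. Let $Y\in\AG$, and let $\Delta$ be small with $\rk(Y+\Delta)\le r$. Then, uniformly in $Y$ and $W$,
\begin{align*}
F(Y+\Delta)&=\|W_2\odot R_Y\|^2+\|W_1\odot\Delta_1\|^2-2\langle R_YC^T,\Delta_1\rangle+O(\|\Delta\|^2+\eps\|\Delta\|)\\
&=J_W(Y)+\|W_1\odot\Delta_1-(R_YC^T)\oslash W_1\|^2+O(\|\Delta\|^2+\eps\|\Delta\|).
\end{align*}
\end{lemma}

\begin{proof}
Write $R=R_Y$ and $Y_2=A_1C+H$, where $H=H_p(\mathcal A)$. Then $A_1^TR=0$, $H^TR=0$, and $RH^T=0$. So $\Gamma=(-RC^T\;\;R)$ satisfies $Y^T\Gamma=0$ and $\Gamma Y^T=0$.

In bases of singular vectors, $Y=\diag(\Sigma,0)$ with $\Sigma$ invertible of order $r$, and only the $(2,2)$ block of $\Gamma$ is nonzero. The rank constraint gives, for the blocks of $\Delta$ in these bases,
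\[
\Delta^{22}=\Delta^{21}(\Sigma+\Delta^{11})^{-1}\Delta^{12}.
\]
Thus $\langle\Gamma,\Delta\rangle=O(\|\Delta\|^2)$, uniformly because $\AG$ is compact. That is, $\langle R,\Delta_2\rangle=\langle RC^T,\Delta_1\rangle+O(\|\Delta\|^2)$. Insert this into
\[
\|W_2\odot(R-\Delta_2)\|^2=\|W_2\odot R\|^2-2\langle R,\Delta_2\rangle+O(\|\Delta\|^2+\eps\|\Delta\|)
\]
to get the first formula. The second follows by completing the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We write $\lesssim$ for an inequality up to an absolute constant. Let $N=G_2-E_2=(W_2^2-\one)\odot E_2$. Lemma~\ref{first} and \eqref{tilt} give
\begin{equation}\label{sizes}
\|E_2\|,\|G_2\|\lesssim\nu\le\alpha,\quad\|N\|\lesssim\eps\nu,\quad\|X_2\|\lesssim\alpha,\quad f_1\lesssim\nu t,\quad\delta\alpha\lesssim\nu t^2 .
\end{equation}
In particular $\|X_1-A_1\|\le f_1/\lambda\lesssim\nu t/\lambda$.

Apply Lemma~\ref{proj} to $\Pi$, define $Y$ by \eqref{Ydef}, and put $R=R_Y$ and $D=\|X_2-Y_2\|=\|R-E_2\|$. Then $D\lesssim\nu$, which proves the theorem for $t\ge1$. Assume now that $t\le1$. Since $A_2+N=X_2+G_2$ and $PG_2=0$,
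\begin{equation}\label{split}
X_2=P(A_2+N),\qquad G_2=P^\perp(A_2+N).
\end{equation}
Consequently
\begin{equation}\label{D}
D\le\|N\|+\alpha\|P-P_0\|+\alpha\|\Pi-\Pi_*\|\lesssim\nu(\eps+t^2)+\alpha\|\Pi-\Pi_*\| .
\end{equation}
It remains to estimate the quantities $d$ and $\eta$ of Lemma~\ref{proj}.

We have $d=\|P_0^\perp A_2\|^2-\nu^2$ and $\|P_0^\perp A_2\|\le\|E_2\|+\delta\|X_2\|$, where $\delta\|X_2\|\lesssim\nu t^2$. Moreover, $F(X)\le F(Y)$ implies $\|W_2\odot E_2\|\le\|W_2\odot R\|$, so that
\[
\|E_2\|^2-\nu^2\le\langle W_2^2-\one,\ R\odot R-E_2\odot E_2\rangle\le\eps D\|R+E_2\| .
\]
Together these give
\begin{equation}\label{dbound}
d\lesssim\nu^2t^2+\eps\nu D\lesssim\nu^2(\eps+t^2).
\end{equation}
By the first bound of Lemma~\ref{proj}, $\alpha\|\Pi-\Pi_*\|\le2\sqrt{\gamma d}$. Thus
\[
D\lesssim\nu\eps+\sqrt\gamma\,\nu t+\sqrt{\gamma\eps\nu D}.
\]
Absorbing the last term by the arithmetic-geometric mean inequality, we obtain
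\begin{equation}\label{slow}
D\lesssim\gamma\nu(\eps+t).
\end{equation}

Next, $\Pi^\perp M\Pi=P_0^\perp A_2A_2^T\Pi$. By \eqref{split} and $P\Pi=\Pi$,
\[
P_0^\perp A_2=G_2-P^\perp N+(P-P_0)A_2,\qquad A_2^T\Pi=(X_2-N)^T\Pi .
\]
Hence, with $\xi=\|G_2X_2^T\Pi\|$,
\begin{equation}\label{etabound}
\eta\le\xi+\|G_2\|\|N\|+\alpha(\|N\|+\sqrt2\,\delta\alpha)\lesssim\xi+\alpha\nu(\eps+t^2).
\end{equation}
Because $GX^T=0$ and $A_1^T\Pi=0$, we have the identity
\[
G_2X_2^T\Pi=-G_1X_1^T\Pi=G_1E_1^T\Pi .
\]
Expanding $G_1E_1^T$ by columns gives
\[
\xi\le\sum_{j\le k}\|G_1e_j\|\,\|E_1e_j\|\le\kappa f_1^2\lesssim\kappa\nu^2t^2 .
\]

When $\rk(A_1)=k$, we claim that $\xi\le2\delta\|G_2\|\|X_2\|$, and therefore $\xi\lesssim\nu^2t^2$. For $\delta\ge1/2$ this is clear from the definition of $\xi$. For $\delta<1/2$, multiply $G_1A_1^T=G_1E_1^T-G_2X_2^T$ on the right by $(A_1^+)^T$. Since $A_1^+A_1=I$,
\[
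\|G_1\|\le\delta\|G_1\|+\|G_2\|\|X_2\|\|A_1^+\|_2 ,
\]
and the claim follows from $\xi\le\|G_1\|\|E_1\|$.

Let $\theta=1$ if $\rk(A_1)=k$, and $\theta=\kappa$ otherwise. By \eqref{dbound} and \eqref{etabound}, $\eta+d\lesssim\alpha\nu(\eps+\theta t^2)$. The second bound of Lemma~\ref{proj} and \eqref{D} now give $D\lesssim\gamma\nu(\eps+\theta t^2)$. Together with \eqref{slow}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{leading}]
By Theorem~\ref{main}, $X=Y+O(h)$. So $X_1$ has rank $k$ for small $h$, $X_1^+X_2=A_1^+Y_2+O(h)=C+O(h)$, and $G_2=R_Y+O(h)$. The first assertion is now \eqref{G1}.

Lemma~\ref{expand} gives $F(X)\ge J_W(Y)-O(h^2)$. Conversely, let $Y'$ minimize $J_W$ on $\AG$, and let $\Delta_1=(R_{Y'}C^T)\oslash W_1^2$. The matrix $(I+\Delta_1A_1^+)Y'$ has rank at most $r$, has first block $A_1+\Delta_1$, and is within $O(h)$ of $Y'$. By Lemma~\ref{expand} its objective value is $J_W(Y')+O(h^2)$. Hence $F(X)\le J_W(Y')+O(h^2)$. Since $J_W(Y')\le J_W(Y)$, the result follows.
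\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(i) Take $k=r=1$, $A=\left(\begin{smallmatrix}1&2\\1&0\end{smallmatrix}\right)$, $W_1=\lambda\one$, and $W_2^2=(1+\eps,1-\eps)^T$. Then $Y=\one$, $C=1$, and $R_Y=(1,-1)^T$. Theorem~\ref{leading} gives $\lambda^2\|X_1-A_1\|\to\sqrt2$. Lemma~\ref{stat} gives $0=X_1^TG_2=2\eps+O(\|X-Y\|)$. These two facts prove (i).

(ii) Take $k=r=2$, $u=(0,1/\kappa,1,1)^T$, $v=(0,0,1,-1)^T$, and
\[
A=(e_1\;\;e_1\;\;e_1+v\;\;2u),\qquad
W_1=\lambda\begin{pmatrix}1&\kappa&1&\kappa\\1&\kappa&1&1\end{pmatrix}^T .
\]
Here $p=1$, $\sigma_1^2=8+4\kappa^{-2}$, $\sigma_2^2=2$, and $Y=(e_1\;\;e_1\;\;e_1\;\;2u)$. If the assertion is false, there is a sequence with $\kappa\to\infty$ and $\lambda\ge\kappa$ along which $D:=\|X-Y\|=o(\kappa/\lambda^2)$. In particular $D=o(1/\kappa)$.

Let $\mathbf x_j$ and $\mathbf g_j$ be the columns of $X$ and $G$. The vectors $\mathbf x_1,\mathbf x_4$ form a uniformly well conditioned basis of the column space of $X$. By Theorem~\ref{main}, $\mathbf x_1$ and $\mathbf x_2$ both equal $e_1+O(\lambda^{-2})$. Thus
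\[
\mathbf x_2=s\mathbf x_1+\lambda^{-2}T\mathbf x_4,\qquad\mathbf x_3=(1+O(D))\mathbf x_1+O(D)\mathbf x_4,
\]
with scalars $s\to1$ and $T=O(1)$. Also $\mathbf g_3=v+O(D)$ and $\mathbf g_4=O(D)$. The equation $\sum_j\mathbf g_j\mathbf x_j^T=0$ therefore gives
\begin{equation}\label{two}
\mathbf g_1+s\mathbf g_2=-v+O(D),\qquad\lambda^{-2}T\mathbf g_2=O(D).
\end{equation}

Let $\omega_{ij}=\lambda^2/W_{ij}^2$. For $i\ge2$ and $j\le2$ we have $\lambda^2X_{ij}=-\omega_{ij}G_{ij}$. Substitute this in the formula for $\mathbf x_2$, and eliminate $\mathbf g_1$ by \eqref{two}:
\[
(\omega_{i2}+s^2\omega_{i1})G_{i2}=-TX_{i4}-s\omega_{i1}(v_i+O(D)),\qquad i=2,3,4 .
\]
Since $\mathbf x_4=2u+o(1/\kappa)$, it follows that
\[
G_{22}=\kappa(-T+o(1)),\qquad G_{32}=-T-\tfrac12+o(1),\qquad G_{42}=-2T+o(1).
\]
Moreover $G_{12}=\lambda^2(1-X_{12})=O(1)$. Hence $0=\mathbf x_4^T\mathbf g_2=-8T-1+o(1)$, so $T\to-1/8$. Then $\|\lambda^{-2}T\mathbf g_2\|\ge(1/64+o(1))\kappa/\lambda^2$, which contradicts \eqref{two}.

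(iii) Take $k=r=3$, $\lambda\ge16$, and
\[
A=\begin{pmatrix}0&1&1&1&0\\1&0&0&2&0\\1&0&0&0&0\\0&0&0&1&0\\0&0&0&0&2\end{pmatrix},\qquad
W_1=\begin{pmatrix}\lambda^4&\lambda^4&\lambda^4\\\lambda^4&\lambda^4&\lambda\\\lambda^4&\lambda&\lambda^4\\\lambda&\lambda^4&\lambda^4\\\lambda^4&\lambda^4&\lambda^2/16\end{pmatrix}.
\]
With $v=e_2-e_3+e_4$ we have $p=1$, $\mathcal A=(v\;\;2e_5)$, and $\sigma_1=2>\sigma_2=\sqrt3$. So $Y$ is unique, $R_Y=(v\;\;0)$, and $R_YC^T=(v\;\;\tfrac12v\;\;\tfrac12v)$.

Consider the matrix
\[
X'=\begin{pmatrix}0&1&1&1&0\\1&0&a&1&0\\1&-a&0&1-a&0\\2a&0&0&2a&-4a^2/b\\0&0&b&0&2\end{pmatrix},\qquad a=\frac1{2\lambda^2},\quad b=\frac4{\lambda^3}.
\]
Its columns satisfy $\mathbf x'_4=\mathbf x'_1+\mathbf x'_2$ and $\mathbf x'_3=a\mathbf x'_1+\mathbf x'_2+\frac b2\mathbf x'_5$, so $\rk(X')\le3$. Therefore
\begin{equation}\label{upper}
F(X)\le F(X')=6\lambda^2a^2+\frac{\lambda^4b^2}{256}+(3-6a+5a^2)+\frac{16a^4}{b^2}
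=3-\frac{11}{8\lambda^2}+O(\lambda^{-4}).
\end{equation}

Suppose that $\Delta=X-Y=o(1/\lambda)$ along a sequence $\lambda\to\infty$. By Lemma~\ref{first}, $\|W_1\odot\Delta_1\|=O(1/\lambda)$. So the numbers $x=\lambda^2X_{23}$, $y=\lambda^2X_{41}$, and $z=\lambda^2X_{32}$ are bounded, $X_{53}=O(\lambda^{-3})$, and the other entries of $\Delta_1$ are $O(\lambda^{-5})$. The minor of $X$ in rows $1,2,4,5$ and columns $1,2,3,5$ vanishes, which gives
\[
0=X_{23}X_{41}X_{55}+X_{53}(X_{45}-X_{41}X_{25})+O(\lambda^{-5})=(2xy+o(1))\lambda^{-4}.
\]
Along a subsequence, then, $x\to0$ or $y\to0$. In either case Lemma~\ref{expand} yields
\[
\lambda^2(F(X)-3)\ge(x^2-x)+(y^2-2y)+(z^2+z)+o(1)\ge-\tfrac54+o(1).
\]
This contradicts \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dich}]
Let $\lambda\to\infty$ and $W_2\to V$. By Lemma~\ref{first}, $X$ is bounded and $X_1=A_1+O(\lambda^{-2})$. Also $F(X)\le F(Y)$ for $Y\in\mathcal S_V$. Hence every accumulation point of $X$ lies in $\mathcal S_V$. We will also use a familiar fact (see, e.g., \cite{GG}): multiplying a row or column of $A$ and $X$ by a positive number, and dividing its weights by that number, gives an equivalent problem.

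(i) Write $V_{ij}=a_ib_j$ with $a_i,b_j>0$. Scale the rows by the $a_i$ and the columns of the second block by the $b_j$. The weights become $(W_1)_{ij}/a_i$ and $W_2\oslash V$, and Theorem~\ref{main} applies.

(ii) First let $m=n=3$, $k=1$, $r=2$, and let the last two rows of $V$ be independent. After scaling, and exchanging the last two columns if necessary, the squared weights of the lower right $2\times2$ block are $\Omega=\left(\begin{smallmatrix}1&w\\w&1\end{smallmatrix}\right)$ with $0<w<1$. The squared weights of the first column are then $\lambda^2\omega_i$, with fixed $\omega_i>0$. Take
\[
A=\begin{pmatrix}1&1&1\\0&1&0\\0&0&w\end{pmatrix}.
\]
Let $Z=\left(\begin{smallmatrix}x&b\\c&y\end{smallmatrix}\right)$ be singular. Using $bc=xy$, we find that the squared weighted distance from $Z$ to $\diag(1,w)$ is $w^2+q(Z)$, where
\[
q(Z)=w(b-c)^2+(1-x)^2-2w(1-x)y+y^2 .
\]
This is a positive definite form in $(b-c,1-x,y)$. Among singular matrices it vanishes only at $Z_0=\diag(1,0)$. So $\mathcal S_V=\{Y\}$, where $Y$ is $A$ with the entry $w$ replaced by $0$, and $X\to Y$. Since $b^2+c^2=(b-c)^2+2xy$, there is also $c_0>0$ such that
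\begin{equation}\label{quartic}
q(Z)\ge c_0\|Z-Z_0\|^4\quad\text{for singular $Z$ near $Z_0$.}
\end{equation}

By \eqref{G1}, $G_1\to-we_3$. Thus $X_1=e_1+\theta e_3+o(\theta)$, where $\theta=w/(\omega_3\lambda^2)$. The equation $X_1^TG_2=0$ then shows that the first row of $X-Y$ is $O(\theta)$. Among the matrices with the same first row and first column as $X$, those of rank at most $2$ are exactly those whose lower right block is $Z+U$, with $Z$ singular and
\[
U=(X_{i1}X_{1j}/X_{11})_{i,j=2,3}=\theta\begin{pmatrix}0&0\\1&1\end{pmatrix}+o(\theta).
\]
So the matrix $Z$ belonging to $X$, which tends to $Z_0$, minimizes
\[
q(Z)+2\langle\Omega\odot U,Z-Z_0\rangle
\]
over singular matrices. At $x=1$, $b=c=-\zeta$, $y=\zeta^2$, where $\zeta=(w\theta)^{1/3}$, this function equals $-(1+o(1))\zeta^4$. By \eqref{quartic}, the distance $s$ from the minimizer to $Z_0$ therefore satisfies $c_0s^4+\zeta^4/2\le O(\theta)s$ for large $\lambda$. This forces $s$, and hence $\|X-Y\|$, to be of exact order $\theta^{1/3}$, that is, $\lambda^{-2/3}$.

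For general sizes, choose a nonsingular $2\times2$ submatrix of $V$. Adjoin one more row and one column of the first block, and put the corresponding $3\times3$ example $A'$ in these positions. Put $\mu I_{r-2}$ in $r-2$ further rows, using the other $k-1$ columns of the first block and $r-k-1$ further columns of the second. Set all other entries of $A$ to zero.

Let $1\le\lambda\le\infty$, where $\lambda=\infty$ stands for the constrained problem (with $\infty\cdot0=0$). A minimizer vanishes on the zero rows and columns of $A$, since erasing them does not raise the rank. This finishes the reduction if $r=2$. Otherwise, write the remaining part of the minimizer as $\left(\begin{smallmatrix}X'&S\\T&B\end{smallmatrix}\right)$, with $X'$ in the position of $A'$, and let $|\cdot|$ be the weighted norm of a block. The optimal value is
\[
|A'-X'|^2+|S|^2+|T|^2+|B-\mu I|^2 ,
\]
and it is bounded independently of $\lambda$ and $\mu$. Thus $\|B^{-1}\|=O(1/\mu)$ for large $\mu$. The weights are bounded below, and their ratios within any one column are bounded. Hence $|SB^{-1}T|=O(|S||T|/\mu)$, uniformly in $\lambda$.

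The matrix $\diag(X'-SB^{-1}T,\mu I)$ has the same rank as the minimizer, and its objective value is at most $|A'-X'|^2+O(|S||T|/\mu)$. For a fixed large $\mu$, optimality forces $S=0$, $T=0$, and $B=\mu I$. So $X'$ solves the $3\times3$ problem, and (ii) follows.

(iii) We combine a device of Asplund \cite{Asplund} with the usual stability argument under quadratic growth \cite{Shapiro,BS}. Let
\[
\mathcal F=\{Z:\rk(A_1\;\;Z)\le r\},\quad\langle B,Z\rangle_V=\langle V\odot B,V\odot Z\rangle,\quad f(Z)=\|A_2-Z\|_V^2.
\]
The function $\psi(B)=\max_{Z\in\mathcal F}(2\langle B,Z\rangle_V-\|Z\|_V^2)$ is finite and convex. By Alexandrov's theorem \cite[Section 6.4]{EG}, such a function has a second order Taylor expansion at almost every point. Let $A_2$ be one of these points.

If $Y_2$ minimizes $f$ on $\mathcal F$, then $2Y_2$ is a subgradient of $\psi$ at $A_2$. Hence $Y_2$ is unique and, for some $L>0$ and all small $H$,
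\[
\psi(A_2+H)\le\psi(A_2)+2\langle Y_2,H\rangle_V+L\|H\|_V^2 .
\]
For $Z\in\mathcal F$ this implies $f(Z)-f(Y_2)\ge2\langle H,Z-Y_2\rangle_V-L\|H\|_V^2$. Taking $H=(Z-Y_2)/L$, we get $f(Z)-f(Y_2)\ge\|Z-Y_2\|_V^2/L$ for $Z\in\mathcal F$ near $Y_2$.

Now let $T=I-E_1A_1^+=I+O(\lambda^{-2})$, so that $TA_1=X_1$. The matrix $Z=T^{-1}X_2$ tends to $Y_2$, and it minimizes $\tilde f(Z)=\|W_2\odot(A_2-TZ)\|^2$ on $\mathcal F$. On bounded sets the gradient of $f-\tilde f$ is $O(\lambda^{-2}+\|W_2-V\|)$. Therefore
\[
\|Z-Y_2\|_V^2/L\le(f-\tilde f)(Z)-(f-\tilde f)(Y_2)=O(\lambda^{-2}+\|W_2-V\|)\,\|Z-Y_2\|_V ,
\]
which proves \eqref{rateV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{pen}]
Let $X$ be a minimizer and $r=\rk(X)$. Comparison with $A$ shows that $r\le\rk(A)$ and that $F(X)$ is bounded. So $X_1\to A_1$, and $r\ge k$ for small $h$. The matrix $X$ solves \eqref{wlr} for this $r$. Also, $r$ minimizes $v_r+\tau r$ over $k\le r\le\rk(A)$, where $v_r$ is the optimal value of \eqref{wlr}.

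By Theorem~\ref{leading}, $v_{k+p}\to\sum_{j>p}\sigma_j^2$. There are finitely many values of $p$. So for small $h$, the number $p=r-k$ minimizes $\sum_{j>p}\sigma_j^2+\tau p$, which means that $\sigma_{p+1}^2\le\tau\le\sigma_p^2$. Now apply Theorem~\ref{main}, or note that $X=A$ if $r=\rk(A)$.
\end{proof}

\section{Numerical algorithm}
The alternating method of \cite{DL} requires $W_2=\one$, and its analysis gives a stationary point under additional assumptions on the iterates. We use a different iteration. In this section $\rk(A_1)=k$ and $\sigma_p>\sigma_{p+1}$, so that $\AG$ is a single point $Y$.

\subsection{The iteration}
Let
\[
\mathcal G(B)=\big(B_1\;\;\;P_{B_1}B_2+H_p(P_{B_1}^\perp B_2)\big)
\]
be the constrained approximation of a matrix $B$. The idea is to shift the data so that its constrained approximation solves \eqref{wlr}. Given $Z$, define
\begin{align*}
G_2(Z)&=W_2^2\odot(A_2-Z_2),\\
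B_1(Z)&=A_1+\big(G_2(Z)(Z_1^+Z_2)^T\big)\oslash W_1^2,\\
B_2(Z)&=Z_2+G_2(Z).
\end{align*}
The algorithm is
\begin{equation}\label{iter}
X^{(0)}=\mathcal G(A),\qquad X^{(q+1)}=\mathcal G\big(B(X^{(q)})\big).
\end{equation}
The formula for $B_2$ is the EM update of Srebro and Jaakkola \cite{SJ}, and the formula for $B_1$ comes from \eqref{G1}. Apart from matrix products, a step costs one QR factorization of an $m\times k$ matrix and one truncated SVD.

\subsection{Convergence analysis}
\begin{theorem}
There are $h_0>0$ and $L<1/h_0$, depending only on $A$, $k$, and $r$, such that the following holds whenever $h=\lambda^{-2}+\eps\le h_0$. Problem \eqref{wlr} has a unique solution $X$, the iteration \eqref{iter} is well defined, and
\[
\|X^{(q)}-X\|\le(Lh)^{q+1},\qquad q=0,1,2,\dots.
\]
\end{theorem}

\begin{proof}
The map $\mathcal G$ is smooth near $A$. Indeed, $P_{B_1}$ is smooth where $B_1$ has full rank, and $H_p(S)$ is $S$ multiplied on the left by the spectral projector of $SS^T$ for an isolated group of eigenvalues.

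Fix a closed ball $\mathcal B$ centered at $Y$ on which $Z_1$ has rank $k$. Note that $B_2(Z)=A_2+(W_2^2-\one)\odot(A_2-Z_2)$. So on $\mathcal B$ the map $Z\mapsto B(Z)-A$ has size $O(h)$ and Lipschitz constant $O(h)$. For small $h$, it follows that $\mathcal G\circ B$ maps $\mathcal B$ into itself and is a contraction with factor $O(h)$.

Let $X$ be any solution to \eqref{wlr}. By Theorem~\ref{main}, $\|X-X^{(0)}\|=O(h)$, so $X\in\mathcal B$. It remains to show that $X$ is a fixed point, since this gives both uniqueness and the estimate.

By \eqref{G1}, $B(X)=(X_1\;\;X_2+G_2)$. Let $H=P_{X_1}^\perp X_2$, which has rank $p$. Lemma~\ref{stat} gives
\[
P_{X_1}G_2=0,\qquad H^TG_2=0,\qquad G_2H^T=-G_1X_1^TP_{X_1}^\perp=0 .
\]
Thus $P_{X_1}^\perp B_2(X)=H+G_2$, and an SVD of this matrix is obtained by joining SVDs of $H$ and $G_2$. As $h\to0$, the $p$ nonzero singular values of $H$ tend to $\sigma_1,\dots,\sigma_p$, while $\|G_2\|_2\to\sigma_{p+1}$. Hence $H_p(H+G_2)=H$ for small $h$, and
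\[
\mathcal G(B(X))=(X_1\;\;P_{X_1}X_2+H)=X.\qedhere
\]
\end{proof}

\end{document}
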